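# Sharp Limits of Outcome-Free Subpopulation Design in Interacting Human–AI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Overman, Shirani and Bayati (2026) estimate treatment effects on the humans in a human–AI network from subpopulations of known composition. They form these subpopulations without looking at outcomes and leave their optimal design open. We determine how much such a design can gain. The analyst knows each unit's prior probability $Q_i$ of being human. We also let the analyst learn the *exact* number of humans in $K$ sequentially chosen, outcome-free subpopulations, with no unit in more than $d$ of them. For linear dynamics with Gaussian interference, bounded parameters and a nondegenerate Bernoulli experiment on $N$ units, the minimax error has order
$$\min\{N,\;N\operatorname{Var}(Q)+K\log(1+d)\}^{-1/2}.$$
The lower bound holds for every horizon and treatment rule, even if the network is revealed afterwards. It holds within the original model when the human share is one half, and for every other share when sensitivity to spillovers may vary within a type. Its main ingredient is a bound that does not involve $N$: for independent types with priors bounded away from 0 and 1, the counts carry at most $(\frac12+o(1))K\log d$ nats about individual types as $d\to\infty$. The constant $\frac12$ is sharp. In contrast, a single subpopulation chosen from the outcomes gives error $O_P(\sqrt{\log N/N})$ under sub-Gaussian noise.

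## 1 Introduction

Online experiments increasingly run on populations that mix people with AI agents. Treatments spread through a network that the experimenter cannot see. The effect of interest concerns the people, whom the experimenter cannot pick out.

Overman, Shirani and Bayati (2026), henceforth OSB, address this problem through subpopulations. A classifier gives each unit a prior probability of being human, and these priors determine the composition of any large group. Comparing groups then separates the human response from the AI response. OSB allow the groups to overlap, require that they be formed without outcome data, and leave the best choice of groups to future work.

This choice matters most when AI agents are hard to detect, because all priors are then nearly equal. The realized compositions of different groups still fluctuate. One might hope to recover the effect by measuring those fluctuations exactly, for example through an identity provider that answers only aggregate queries. A count over a large group has about $\frac12\log N$ nats of entropy, so existing information bounds leave room for a few well-designed groups to give consistency.

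In this work, we show that they cannot. For estimating the effect on humans, $K$ exact counts with overlap $d$ are worth order $K\log(1+d)$ verified identities, however large the population is. The priors are worth order $N\operatorname{Var}(Q)$ identities, and the two contributions add. The obstruction comes from the requirement that the groups be outcome-free. The table shows the results for constant priors, under the assumptions of Sections 4 and 5.

| Subpopulations with exact counts | Error |
|---|---|
| $K$ disjoint, outcome-free | minimax order $\min\{N,K\}^{-1/2}$ |
| $K\ge2$ overlapping, outcome-free | minimax order $\min\{N,K\log K\}^{-1/2}$ |
| One, chosen from outcomes (sub-Gaussian noise) | $O_P(\sqrt{\log N/N})$ |
| $O(\log N)$ disjoint, chosen from outcomes | $O_P(N^{-1/2})$ |

In summary, we prove a bound on what counts reveal about individuals (Theorem 1) and turn it into a lower bound for every outcome-free procedure (Theorem 2). We then match that bound (Theorem 3) and show that outcome-dependent groups escape it (Theorem 4).

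## 2 Related Literature

**Network Interference.** OSB build on causal message passing (Shirani and Bayati, 2024) and study consistency, without rates or lower bounds. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop design-based minimax theory for network experiments, but not for latent unit types. Our analysis of the dynamics uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

**Latent Groups and Label Proportions.** Kurbucz (2026) identifies a latent group effect from a calibrated score, through a moment ratio whose denominator is the score variance. Our estimator uses the same ratio. Lower bounds for learning from label proportions (Li et al., 2024; Oliveira and Saporito, 2026) concern separately sampled bags, whereas our groups may overlap and depend on earlier counts. Chen et al. (2023) show that bags curated from features can be far more useful than random bags. Theorem 4 is in that spirit.

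**Information Constraints.** The closest lower bound is that of Hadar, Liu, Polyanskiy and Shayevitz (2019). They show that $k$ bits of communication allow a correlation to be estimated with error of order $k^{-1/2}$ and no better. With constant priors, their method treats our counts as a message of $K\log_2(N+1)$ bits and gives a lower bound of order $(K\log N)^{-1/2}$. We replace $\log N$ by $\log(1+d)$, which is optimal and rules out consistency for fixed $K$. We borrow their comparison with an independent pair. We also use the comparison with an erasure channel from Polyanskiy and Wu (2017); see also Samorodnitsky (2016).

**Coin Weighing and Anti-Concentration.** About $\frac12K\log_2K$ bits can be recovered from $K$ nonadaptive counts (Lindström, 1965; Cantor and Mills, 1966), and no more (Erdős and Rényi, 1963). The classical converse concerns exact recovery. We must also exclude faint information spread over arbitrarily many units. One step of our proof is an anti-concentration estimate that follows the Fourier and Hölder method of Halász (1977) and Ferber, Jain and Zhao (2018). It counts independent sets by entropy, as in Anari, Oveis Gharan and Vinzant (2018).

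## 3 Problem Outline

There are $N$ units, observed in periods $t=0,\dots,T$. The type $U_i$ is 1 for a human and 0 for an AI agent. The pairs $(Q_i,U_i)$ are i.i.d., with $\mathbb P(U_i=1\mid Q_i)=Q_i$. The priors $Q_i$ are observed and the types are not. The law $p_u$ of $Q_i$ is known and has mean $q\in(0,1)$ and variance $\operatorname{Var}(Q)$. Logarithms are natural unless a base is shown.

### 3.1 Outcome Dynamics

Given treatments $W_t^i\in\{0,1\}$, outcomes follow the recursion of OSB:
$$
Y_t^i=\delta_{U_i}+\tau_{U_i}W_t^i+\sum_{j=1}^N(A^{ij}+A_t^{ij})\,g_t^j+e_t^i,\qquad
g_t^j=\alpha W_t^j+\beta Y_{t-1}^j+\gamma W_t^jY_{t-1}^j. \tag{1}
$$
We call $m_i=\sum_j\mathbb E[A^{ij}\mid\text{characteristics of unit }i]$ the *susceptibility* of unit $i$, and write $\mu_u$ for its mean among units of type $u$. Assumption 1 below specifies the weights.

### 3.2 Total Treatment Effect on Humans

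For treatment rates $\pi=(\pi_t)$, set $\nu_0=\mathbb EY_0^i$ and define the state evolution
$$
G_t=\alpha\pi_t+\beta\nu_{t-1}+\gamma\pi_t\nu_{t-1},\qquad
\nu_t^u=\delta_u+\tau_u\pi_t+\mu_uG_t,\qquad
\nu_t=q\nu_t^1+(1-q)\nu_t^0. \tag{2}
$$
Fix a target period $t_*\le T$. The estimand compares treating everyone with treating no one:
$$
\mathrm{TTE}_H=\nu^1_{t_*}(\mathbf 1)-\nu^1_{t_*}(\mathbf 0)=\tau_1+\mu_1\Gamma,\qquad \Gamma=G_{t_*}(\mathbf 1)-G_{t_*}(\mathbf 0).
$$
Lemma 1 below implies that the realized average effect on humans is within $O_P(N^{-1/2})$ of this value.

### 3.3 Subpopulations of Known Composition

An *audit* of $S\subseteq[N]$ returns the count $\sum_{i\in S}U_i$. Let $1\le d\le K$, and let $\omega$ be the analyst's independent random seed. An *outcome-free $(K,d)$ procedure* audits $S_1,\dots,S_K$ and receives counts $C=(C_1,\dots,C_K)$, subject to two rules:

- Each $S_k$ is a function of the priors, $\omega$ and $C_1,\dots,C_{k-1}$.
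- No unit belongs to more than $d$ of the sets.

The procedure then runs any experiment, observes all unit-level outcomes, and returns an estimate. Disjoint groups correspond to $d=1$, and unrestricted overlap to $d=K$.

This class contains the construction of OSB. Their groups depend on priors, random blocks and Bernoulli assignments, and the last two can be generated from $\omega$. Their algorithm simply ignores the counts. Define
$$
n_{\rm eff}=\min\{N,\;N\operatorname{Var}(Q)+K\log(1+d)\}.
$$

## 4 Main Theory

**Assumption 1 (Gaussian Interference).** The weights are
$$A^{ij}=\frac{m_i}{N}+\frac{\sigma Z^{ij}}{\sqrt N},\qquad A_t^{ij}=\frac{\sigma_tZ_t^{ij}}{\sqrt N},$$
where all $Z^{ij}$ and $Z_t^{ij}$ are independent standard normal variables. Given all priors and types, the $m_i$ are independent, and $m_i$ has a law that depends only on $U_i$ and has mean $\mu_{U_i}$. The initial outcomes are i.i.d. with finite mean. The noise terms are independent and centered, with laws depending only on $t$. The Gaussian arrays, initial outcomes, noise and $(Q,U,m)$ are mutually independent.

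A *configuration* specifies all these coefficients and laws other than $p_u$. The *basic model* has $m_i=\mu_{U_i}$. It is the model of OSB with constant interaction means.

Our first result concerns only the counts. Write $J_p$ for an independent random set that contains each unit independently with probability $p$.

**Theorem 1 (Information in Counts).** *Let $U_1,\dots,U_n$ be independent Bernoulli variables with variances at least $v>0$. Let $C$ consist of $K$ counts, where each audited set is a function of the earlier counts and each unit lies in at most $d$ sets. For $0<\epsilon\le\frac12$ and $0<p\le1-\epsilon$,*
$$
\sum_{i=1}^nI(C;U_i)\;\le\;\frac1p\,I(C;U_{J_p}\mid J_p)\;\le\;\frac{K}{2(1-\epsilon)^2}\log\frac{35\,d}{v\,\epsilon^{9/4}}. \tag{3}
$$

The right side does not involve $n$. For fixed $v$ and $d\ge8$, the choice $\epsilon=1/\log d$ gives
$$\sum_iI(C;U_i)\le\tfrac12K\log d+O(K\log\log d).$$
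The constant $\frac12$ cannot be lowered. Suppose that the types are fair coins, $d=2^r-1$ divides $K$, and $n$ is large. The design in Section 5.1 then achieves at least $\frac12K\log(1+d)$.

**Theorem 2 (Lower Bound).** *Under Assumption 1, fix a configuration with $\delta_0=\delta_1$, $\tau_0=\tau_1$, $m_i\equiv\mu$, $\sigma>0$ and $\Gamma\ne0$. There is $c_q>0$, depending only on $q$, with the following property. For all $N,K,d$ and $p_u$ of mean $q$, there are two configurations $\theta_+$ and $\theta_-$ such that every outcome-free $(K,d)$ procedure satisfies*
$$
\max_{\pm}\ \mathbb P_{\theta_\pm}\left(\big|\widehat{\mathrm{TTE}}_H-\mathrm{TTE}_H\big|\ge\frac{c_q\,\sigma|\Gamma|}{\sqrt{n_{\rm eff}}}\right)\ge\frac14 .
$$
*The two configurations differ from the fixed one only in the laws of the $m_i$. They satisfy $|m_i-\mu|\le\sigma/2$ and leave the population path $(\nu_t)$ unchanged. If $q=\frac12$, both lie in the basic model.*

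*The bound holds for every horizon and every adaptive treatment rule. It still holds if all weights, noise terms and initial outcomes are revealed after the audits.*

Consistency therefore requires $N\operatorname{Var}(Q)\to\infty$ or $K\to\infty$. When $\operatorname{Var}(Q)$ is bounded below, no choice of subpopulations improves on the order $N^{-1/2}$, which the priors alone attain by Theorem 3.

For $q\ne\frac12$, our hard configurations let $m_i$ vary within a type. We make no claim for the basic model in that case, since an unbalanced mixture can reveal which component is human through its shape.

## 5 Estimation Algorithm

For the upper bounds, $T$ is fixed. Treatments are independent $\mathrm{Bernoulli}(\pi_t)$ variables, independent of the model. Write $x(\pi,\nu)=(1,\pi,\nu,\pi\nu)^\top$.

**Assumption 2 (Boundedness).** The quantities $|\delta_u|$, $|\tau_u|$, $|m_i|$, $|\alpha|$, $|\beta|$, $|\gamma|$, $\sigma$, $\sigma_t$, $\mathbb E(Y_0^i)^2$ and $\mathbb E(e_t^i)^2$ are at most $\Lambda$.

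We write $R=O_P(r)$ if, for every $\eta>0$, there are $c$ and $N_0$ such that $\mathbb P(|R|>cr)\le\eta$ for all $N\ge N_0$. Here $c$ and $N_0$ depend only on $\eta,\Lambda,T$ and $q$. Bars denote averages over all units.

**Lemma 1 (State Evolution for Weighted Sums).** *Under Assumptions 1 and 2, let $a\in\mathbb R^N$ be any function of $(Q,U)$. For $1\le t\le T$,*
$$
\sum_ia_i\big(Y_t^i-\nu_t^{U_i}\big)=O_P(\|a\|_2),\qquad \bar Y_t-\nu_t=O_P(N^{-1/2}),\qquad\|Y_t\|_2=O_P(\sqrt N).
$$
*If also $\mathbb E\exp((e_t^i)^2/\Lambda)\le2$, then $\max_i|Y_t^i|=O_P(\sqrt{\log N})$.*

**Remark 1.** In a large stratum with mean prior $q^S$, Lemma 1 gives the spillover term $(\mu_1q^S+\mu_0(1-q^S))G_t$. Theorem 1 of OSB has $q$ in place of $q^S$ in this term, and needs correcting when $\mu_1\ne\mu_0$. For example, take $q=\frac12$, $\mu_1=-\mu_0=\alpha=1$, and all other coefficients zero. A stratum with $q^S=\frac34$ has limiting mean $\pi_t/2$, while their formula gives 0. We use (2) throughout.

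> **Algorithm 1. Estimating $\mathrm{TTE}_H$ from priors and counts**
>
> **Step I. Decode.** Use the audits of Section 5.1 to recover $U_1,\dots,U_n$. Set $a_i=U_i-q$ for $i\le n$ and $a_i=Q_i-q$ for $i>n$. Let $V=nq(1-q)+(N-n)\operatorname{Var}(Q)$.
>
> **Step II. Estimate the human path.** For $t=1,\dots,T$, set
> $$\hat\nu_t^1=\bar Y_t+\frac{1-q}{V}\sum_ia_i(Y_t^i-\bar Y_t).$$
>
> **Step III. Form the contrast.** Let $\hat X$ have rows $x(\pi_t,\bar Y_{t-1})^\top$. Regress $(\bar Y_t)_{t=1}^T$ on $\hat X$ to get coefficients $\hat b$. For $w\in\{0,1\}$, iterate $\hat\nu_t(w)=x(w,\hat\nu_{t-1}(w))^\top\hat b$ from $\hat\nu_0(w)=\bar Y_0$. Set
> $$\hat\ell=\hat X(\hat X^\top\hat X)^{-1}\big[x(1,\hat\nu_{t_*-1}(1))-x(0,\hat\nu_{t_*-1}(0))\big].$$
>
> **Return** $\sum_t\hat\ell_t\hat\nu_t^1$, or 0 if $\hat X$ is rank deficient.

### 5.1 Construction of Subpopulations

Let $r=\lfloor\log_2(1+d)\rfloor$. The coin-weighing design of Lindström and of Cantor and Mills recovers $r2^{r-1}$ types from $2^r-1\le d$ counts. Appendix A.4 recalls the construction. Apply it to $\lfloor K/(2^r-1)\rfloor$ disjoint blocks, dropping surplus positions if the units run out. The overlap is at most $d$, and the number of recovered types satisfies
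$$
n\ge\min\{N,\tfrac18K\log_2(1+d)\}. \tag{4}
$$

### 5.2 Insight: Why Large Subpopulations Do Not Help

The intuition is as follows. A count over a large group has high entropy. If the types of half its members are revealed, however, the count remains almost as unpredictable as before. Nearly all its entropy therefore says nothing about individuals.

Overlap helps through arithmetic. The columns of the membership matrix can generate a sparse lattice, and the position of $C$ relative to that lattice encodes individual types. Hadamard's inequality limits the relevant determinants to $d^{K/2}$, which is the source of $\frac12K\log d$.

### 5.3 Optimality

**Assumption 3 (Temporal Nondegeneracy).** The $T\times4$ matrix $X$ with rows $x(\pi_t,\nu_{t-1})^\top$ has rank four and smallest singular value at least $1/\Lambda$.

This is a quantitative version of the temporal condition of OSB, with an intercept added.

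**Theorem 3 (Matching Upper Bound).** *Under Assumptions 1–3, Algorithm 1 is an outcome-free $(K,d)$ procedure with error $O_P(n_{\rm eff}^{-1/2})$.*

Suppose that the class defined by Assumptions 1–3 contains a configuration as in Theorem 2, with $|\mu|+\sigma/2\le\Lambda$. It then contains $\theta_\pm$, because they have the same population path. **The minimax error over this class is therefore of order $n_{\rm eff}^{-1/2}$.**

For example, use the schedule from OSB's simulation, with four periods at each of the rates 0.2, 0.5 and 0.8. Take $\alpha=\tau_u=\sigma=1$ and $\beta=\gamma=\delta_u=\mu=0$. Then $\Gamma=1$ and $\nu_t=\pi_t$. The pairs $(\pi_t,\nu_{t-1})$ include $(0.2,0.2)$, $(0.5,0.5)$, $(0.8,0.8)$ and $(0.5,0.2)$. Hence $X$ has rank four, and the condition holds for all sufficiently large $\Lambda$.

### 5.4 Subpopulations Chosen from Outcomes

Give unit $i$ the score $\psi_i=\sum_t\hat\ell_tY_t^i$. The target is approximately the mean score of the humans. Sampling units according to their scores turns this mean into a count.

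**Theorem 4 (Outcome-Dependent Audits).** *Under Assumptions 1–3, the following hold for every $p_u$, including a point mass.*

1. *If $\mathbb E\exp((e_t^i)^2/\Lambda)\le2$, one audit chosen after the experiment gives error $O_P(\sqrt{\log N/N})$.*
2. *Without this tail condition, $2\lceil\log_2N\rceil+2$ disjoint audits chosen after the experiment give error $O_P(N^{-1/2})$.*

With constant priors, Theorem 2 shows that outcome-free procedures need order $N/\log^2N$ audits to match the first guarantee. They need order $N$ disjoint audits to match the second.

## 6 Conclusion

For outcome-free subpopulations, the minimax rate depends on the design only through the number of groups and their overlap. Exact knowledge of composition adds order $K\log(1+d)$ identities to the information in the priors, and a larger population does not increase this gain. When the classifier is weak and audits are available, the audited groups should be chosen after the outcomes are seen. We have not determined the exact constant in the minimax error, or the rate for unbalanced populations in the basic model.

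## References

- Anari, N., Oveis Gharan, S. and Vinzant, C. (2018). Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Cantor, D. G. and Mills, W. H. (1966). Determination of a subset from certain combinatorial properties. *Canad. J. Math.*
- Chen, L., Fu, G., Karbasi, A. and Mirrokni, V. (2023). Learning from aggregated data: curated bags versus random bags. arXiv:2305.09557.
- Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*
- Ferber, A., Jain, V. and Zhao, Y. (2018). On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222.
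- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Kurbucz, M. T. (2026). Identification of latent group effects under conditional calibration. arXiv:2604.08798.
- Li, G., Chen, L., Javanmard, A. and Mirrokni, V. (2024). Optimistic rates for learning from label proportions. arXiv:2406.00487.
- Lindström, B. (1965). On a combinatorial problem in number theory. *Canad. Math. Bull.*
- Oliveira, D. A. B. and Saporito, Y. F. (2026). Class-conditional coverage from label proportions: PAC calibration without instance labels. arXiv:2612.06183.
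- Overman, W., Shirani, S. and Bayati, M. (2026). Causal effects with unobserved unit types in interacting human–AI systems. arXiv:2603.01339.
- Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer.
- Samorodnitsky, A. (2016). On the entropy of a noisy function. *IEEE Trans. Inf. Theory*.
- Shirani, S. and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *PNAS*.

## A Proofs

### A.1 Proof of Theorem 1

In this proof, $Q_i=\mathbb EU_i$ is a fixed number and $v_i=Q_i(1-Q_i)$. Let $M$ be an integer matrix with $K$ rows and columns $M_1,\dots,M_n$. Let $\mathcal I(M)$ be the family of index sets of linearly independent columns, including the empty set. Define
$$\Phi(M)=\sum_{B\in\mathcal I(M)}\prod_{i\in B}v_i,\qquad \rho(B)=\frac{\prod_{i\in B}v_i}{\Phi(M)},\qquad\rho_i=\sum_{B\ni i}\rho(B).$$
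Thus $\rho$ is a probability distribution on $\mathcal I(M)$, and $\sum_i\rho_i\le K$. We write $M_J$ for the submatrix with columns in $J$.

**Step 1: Anti-concentration.** We show that, for any positive variances $v_i$ and every $z$,
$$
\mathbb P(MU=z)\le e^{K/2}\,\Phi(M)^{-1/2}. \tag{5}
$$
Discard zero columns, so that every $\rho_i>0$. The function $\phi_i(y)=|\mathbb Ee^{2\pi\mathrm iyU_i}|$ has period one. For $|y|\le\frac12$,
$$\phi_i(y)=(1-4v_i\sin^2\pi y)^{1/2}\le e^{-8v_iy^2}.$$
Hence $\int_0^1\phi_i^{1/\rho_i}\le\sqrt{\pi\rho_i/(8v_i)}\le\sqrt{\rho_i/v_i}$.

Let $\vartheta$ be uniform on $[0,1]^K$. For $B\in\mathcal I(M)$, the variables $\langle M_i,\vartheta\rangle\bmod1$, $i\in B$, are independent and uniform. Indeed, no nontrivial integer combination of these columns is zero, so all nontrivial Fourier coefficients vanish. Fourier inversion and Hölder's inequality with weights $\rho(B)$ give
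$$
\mathbb P(MU=z)\le\mathbb E\prod_i\phi_i(\langle M_i,\vartheta\rangle)
\le\prod_B\Big(\mathbb E\prod_{i\in B}\phi_i(\langle M_i,\vartheta\rangle)^{1/\rho_i}\Big)^{\rho(B)}
\le\prod_i(\rho_i/v_i)^{\rho_i/2}.
$$
Subadditivity of entropy and the inequality $-(1-y)\log(1-y)\le y$ give
$$
\log\Phi(M)=H(\rho)+\sum_i\rho_i\log v_i\le\sum_i\rho_i\log(v_i/\rho_i)+K.
$$
The last two displays prove (5).

**Step 2: Deleting columns.** Since $\mathcal I(M)$ is closed under taking subsets,
$$\Phi(M)\le(1+v_i)\,\Phi(M_{[n]\setminus i}).$$
Therefore $\rho_i=1-\Phi(M_{[n]\setminus i})/\Phi(M)\le\frac15$, and
$$\sum_i\log\frac{\Phi(M)}{\Phi(M_{[n]\setminus i})}=-\sum_i\log(1-\rho_i)\le\tfrac54K.$$
The same bound holds for every submatrix $M_J$. Differentiating the polynomial $f(y)=\mathbb E\log\Phi(M_{J_y})$ gives
$$yf'(y)=\mathbb E\sum_{i\in J_y}\log\frac{\Phi(M_{J_y})}{\Phi(M_{J_y\setminus i})}\le\tfrac54K.$$
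Integrating from $\epsilon$ to 1 yields
$$
\mathbb E\log\Phi(M_{J_\epsilon})\ge\log\Phi(M)-\tfrac54K\log(1/\epsilon). \tag{6}
$$

**Step 3: Entropy that survives revealing most types.** Each possible value $z$ of $C$ determines a matrix $M(z)$, whose rows are the indicators of the audited sets. Induction over the audits shows that
$$\{C=z\}=\{M(z)U=z\}.$$
From now on, write $M=M(C)$ and
$$\mathcal E=H(C)-\tfrac12\mathbb E\log\Phi(M).$$
Let $J=J_{1-\epsilon}$. Conditionally on $(J,U_J)$, apply (5) to each fixed matrix $M(z)_{J^c}$. This gives
$$H(C\mid U_J,J)\ge\tfrac12\mathbb E\log\Phi(M_{J^c})-\tfrac K2.$$
The set $J^c$ is independent of $C$ and has the law of $J_\epsilon$. By (6),
$$
I(C;U_J\mid J)\le\mathcal E+\tfrac K2+\tfrac58K\log(1/\epsilon). \tag{7}
$$

**Step 4: Upper bound on the entropy.** Apply Gram–Schmidt to the rows of $M$. Let $h_k$ be the distance of row $k$ from the span of the earlier rows. Let $f_k$ be the corresponding unit vector, or zero if $h_k=0$. Both are functions of $C_{<k}$, and
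$$C_k=b_k+h_k\langle f_k,U-Q\rangle$$
for a number $b_k$ that is also determined by $C_{<k}$.

Let $\lambda$ be the orthogonal projection of $U-Q$ onto the row space of $M$. It is a function of $C$, and $\|\lambda\|^2=\sum_k\langle f_k,U-Q\rangle^2$.

If $h_k=0$, the count $C_k$ is determined by the past. Otherwise, compare its conditional law with the law on the integers proportional to $\exp(-\epsilon(y-b_k)^2/(2h_k^2))$. The normalizing sum is at most
$$1+h_k\sqrt{2\pi/\epsilon}\le\sqrt{(1+2\pi/\epsilon)(1+h_k^2)}\le\sqrt{7(1+h_k^2)/\epsilon}.$$
Gibbs' inequality and the chain rule give
$$
H(C)\le\frac\epsilon2\,\mathbb E\|\lambda\|^2+\frac K2\log\frac7\epsilon+\frac12\,\mathbb E\log\prod_k(1+h_k^2).
$$
Row $k$ of the augmented matrix $[M\mid\mathrm{Id}_K]$ has squared distance at least $1+h_k^2$ from the span of its earlier rows. Each column of $M$ has squared norm at most $d$. The Cauchy–Binet formula and Hadamard's inequality therefore give
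$$
\prod_k(1+h_k^2)\le\det(\mathrm{Id}_K+MM^\top)=\sum_{B\in\mathcal I(M)}\det(M_B^\top M_B)\le(d/v)^K\,\Phi(M).
$$
Consequently,
$$
\mathcal E\le\frac\epsilon2\,\mathbb E\|\lambda\|^2+\frac K2\log\frac{7d}{v\epsilon}. \tag{8}
$$

**Step 5: Controlling the projection.** The row space is chosen adaptively, so $\mathbb E\|\lambda\|^2$ needs a separate bound. Fix a possible value $z$ of $C$, and hence fix $M$ and $\lambda$. Let $\mathbb P_\lambda$ be the product law obtained by tilting the law of $U$ by $e^{\langle\lambda,U-Q\rangle}$.

On the event $\{MU=z\}$, we have $\langle\lambda,U-Q\rangle=\|\lambda\|^2$. Hoeffding's lemma bounds the normalizing constant by $e^{\|\lambda\|^2/8}$. Thus
$$\mathbb P(C=z)\le e^{-7\|\lambda\|^2/8}\,\mathbb P_\lambda(MU=z).$$
The tilted variances are
$$\frac{v_ie^{\lambda_i}}{(1-Q_i+Q_ie^{\lambda_i})^2}\ge v_ie^{-|\lambda_i|}.$$
An independent set has at most $K$ elements, so tilting reduces $\Phi(M)$ by at most a factor $e^{\sqrt K\|\lambda\|}$. Apply (5) under $\mathbb P_\lambda$, and use $\frac12\sqrt K\|\lambda\|\le\frac14(K+\|\lambda\|^2)$. This gives
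$$\mathbb P(C=z)\le\Phi(M)^{-1/2}\exp\big(\tfrac34K-\tfrac58\|\lambda\|^2\big).$$
Taking negative logarithms and averaging over $z$ yields $\mathbb E\|\lambda\|^2\le\frac85\mathcal E+\frac65K$. Substituting in (8) and using $\epsilon\le\frac12$, we obtain
$$
\mathcal E\le\frac{K}{2(1-\epsilon)}\Big(\log\frac{7d}{v\epsilon}+\frac35\Big). \tag{9}
$$

**Step 6: Conclusion.** Since $7e^{8/5}<35$, inequalities (7) and (9) give
$$I(C;U_{J_{1-\epsilon}}\mid J_{1-\epsilon})\le\frac K{2(1-\epsilon)}\log\frac{35d}{v\epsilon^{9/4}}.$$
By the chain rule and independence of the types,
$$
\frac1pI(C;U_{J_p}\mid J_p)=\sum_iI\big(C,U_{J_p\cap[i-1]};\,U_i\ \big|\ J_p\cap[i-1]\big).
$$
Each summand is at least $I(C;U_i)$. Each is also nondecreasing in $p$, as one sees by coupling the sets $J_p$ monotonically. Comparing $p$ with $1-\epsilon$ proves (3). ∎

### A.2 Proof of Theorem 2

**Step 1: Two configurations.** Let $q_*=\max\{q,1-q\}$, and let $0<\Delta\le\sigma/2$ be chosen later. Under $\theta_\pm$, put
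$$m_i=\mu+\Delta s_i,\qquad s_i\in\{-1,1\},\qquad\mathbb E[s_i\mid U_i]=\pm\frac{U_i-q}{q_*}.$$
If $q=\frac12$, then $s_i=\pm(2U_i-1)$, which is the basic model.

In both configurations, the signs $s_i$ are marginally i.i.d. and fair. The average susceptibility remains $\mu$, so $(\nu_t)$ and $\Gamma$ are unchanged. The human mean is $\mu_1=\mu\pm\Delta(1-q)/q_*$. The two estimands therefore differ by at least $2(1-q)\Delta|\Gamma|$.

**Step 2: Reduction to row sums.** Let $\bar Z^i=N^{-1}\sum_jZ^{ij}$ and
$$R_i=\sum_jA^{ij}=\mu+\Delta s_i+\sigma\sqrt N\,\bar Z^i.$$
Then $A^{ij}=R_i/N+\sigma(Z^{ij}-\bar Z^i)/\sqrt N$. The centered Gaussian array is independent of $(R,Q,U,\omega)$.

Put $\kappa=\frac12\min\{q,1-q\}$. Define $Q_i'=U_i$ if $|Q_i-q|>\kappa$, and $Q_i'=Q_i$ otherwise. Give the analyst
$$\mathcal D=(Q,Q',\omega,C)$$
together with $R$. The types enter (1) only through $R$, because $\delta_0=\delta_1$ and $\tau_0=\tau_1$. Everything else that the analyst sees can therefore be simulated from $(\mathcal D,R)$ by a rule that is the same under both configurations. This covers any treatment rule and any horizon, as well as the revealed weights, noise and initial outcomes.

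The marginal law of $\mathcal D$ is the same under both configurations, since the audits are outcome-free. So is the marginal law of $R$. Compare each joint law with the common product of these marginals. Pinsker's inequality and the triangle inequality give
$$
\mathrm{TV}(\mathbb P_{\theta_+},\mathbb P_{\theta_-})\le\sqrt{2\max_\pm I_{\theta_\pm}(\mathcal D;R)}. \tag{10}
$$

**Step 3: Comparison with erasures.** Let
$$p=\tfrac14\big(e^{4\Delta^2/\sigma^2}-1\big)\le2\Delta^2/\sigma^2\le\tfrac12.$$
Let $f_\pm$ be the densities of $\mathcal N(\mu\pm\Delta,\sigma^2)$. Write $\varphi(y)$ for $I(s_i;R_i)$ when $\mathbb P(s_i=1)=y$, and $h$ for binary entropy. Convexity of the reciprocal gives
$$
-\varphi''(y)=\int\frac{(f_+-f_-)^2}{yf_++(1-y)f_-}\le e^{4\Delta^2/\sigma^2}-1\le\frac p{y(1-y)}=-p\,h''(y).
$$
Thus $ph-\varphi$ is concave. For every Markov chain $D\to U_i\to s_i\to R_i$, Jensen's inequality now gives
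$$I(D;R_i)\le p\,I(D;s_i)\le p\,I(D;U_i).$$

Replace the $R_i$, one at a time, by variables $\tilde U_i$ that equal $U_i$ for $i\in J_p$ and an erasure symbol otherwise. Let $O$ collect the current outputs of the other coordinates. The chain $\mathcal D\to U_i\to s_i\to R_i$ remains Markov given $O$, with the same channels. Hence
$$I(\mathcal D;O,R_i)\le I(\mathcal D;O)+p\,I(\mathcal D;U_i\mid O)=I(\mathcal D;O,\tilde U_i).$$
After all $N$ replacements,
$$
I(\mathcal D;R)\le I(\mathcal D;U_{J_p}\mid J_p). \tag{11}
$$

**Step 4: Priors and counts.** By the chain rule, the right side of (11) equals
$$pN\,I(Q_1,Q_1';U_1)+I(C;U_{J_p}\mid Q,Q',\omega,J_p).$$
We have $\mathbb P(U_1=1\mid Q_1,Q_1')=Q_1'$ and $|Q_1'-q|\le|Q_1-q|/\kappa$. Bounding relative entropy by chi-square divergence gives
$$I(Q_1,Q_1';U_1)\le\frac{\operatorname{Var}(Q)}{\kappa^2q(1-q)}.$$
Given $(Q,Q',\omega)$, the unrevealed types are independent with variances at least $\kappa/2$. After subtracting the revealed types, the counts form a strategy covered by Theorem 1. Taking $\epsilon=\frac12$ bounds the second term by $2pK\log(334d/\kappa)$.

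The right side of (11) is also at most $pN\log2$. Therefore, for some $c_q'$ depending only on $q$,
$$I(\mathcal D;R)\le c_q'\,p\,n_{\rm eff}\le2c_q'\,n_{\rm eff}\,\Delta^2/\sigma^2.$$

Choose $\Delta=c\sigma/\sqrt{n_{\rm eff}}$, where $c=\min\{\frac12\sqrt{\log2},\,(16c_q')^{-1/2}\}$. Since $n_{\rm eff}\ge\log2$, we have $\Delta\le\sigma/2$. The mutual information is at most $\frac18$, so (10) is at most $\frac12$. By Le Cam's two-point argument, under one of the configurations the error is at least $(1-q)\Delta|\Gamma|$ with probability at least $\frac14$. Take $c_q=(1-q)c$. ∎

### A.3 Proof of Lemma 1

Write $\xi_t=N^{-1/2}(\sigma Z+\sigma_tZ_t)g_t$. Equations (1) and (2) give
$$
Y_t^i-\nu_t^{U_i}=\tau_{U_i}(W_t^i-\pi_t)+(m_i-\mu_{U_i})\bar g_t+\mu_{U_i}(\bar g_t-G_t)+\xi_t^i+e_t^i. \tag{12}
$$
All quantities in (2) are bounded in terms of $\Lambda$ and $T$.

**Step 1: Gaussian conditioning.** Let $\mathcal F$ be generated by all primitive randomness except $Z$, and assume $N\ge T$. Use Gram–Schmidt to choose orthonormal vectors $o_1,\dots,o_T$ with $g_t\in\operatorname{span}(o_1,\dots,o_t)$. Use a fixed rule to choose $o_t$ when $g_t$ adds no new direction.

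Put $\zeta_t=Zo_t$, so that $Zg_t=\sum_{s\le t}\langle g_t,o_s\rangle\zeta_s$. By induction, $o_t$ is determined by $\mathcal F$ and $\zeta_1,\dots,\zeta_{t-1}$. Rotational invariance then shows that the $\zeta_t$ are independent standard normal vectors, independent of $\mathcal F$.

The matrix $Z_t$ is independent of $(g_t,Q,U)$. Hence $Z_tg_t=\|g_t\|_2\,\zeta_t'$ for a standard normal vector $\zeta_t'$ independent of $(Q,U)$. For every vector $a$,
$$
|\langle a,\xi_t\rangle|\le\frac{\Lambda\|g_t\|_2}{\sqrt N}\Big(\sum_{s\le t}|\langle a,\zeta_s\rangle|+|\langle a,\zeta_t'\rangle|\Big). \tag{13}
$$

**Step 2: Induction.** Suppose that $\|Y_{t-1}\|_2=O_P(\sqrt N)$ and $\bar Y_{t-1}-\nu_{t-1}=O_P(N^{-1/2})$. Both hold for $t=1$. Then $\|g_t\|_2=O_P(\sqrt N)$ and $\bar g_t=O_P(1)$. Since $W_t$ is independent of $Y_{t-1}$,
$$
\bar g_t-G_t=(\beta+\gamma\pi_t)(\bar Y_{t-1}-\nu_{t-1})+\frac1N\sum_j(W_t^j-\pi_t)(\alpha+\gamma Y_{t-1}^j)=O_P(N^{-1/2}).
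$$

Multiply (12) by $a_i$ and sum over $i$. The first, second and fifth terms are $O_P(\|a\|_2)$ by Chebyshev's inequality given $(Q,U)$. The third has the same order because $\sum_i|a_i|\le\sqrt N\|a\|_2$. The fourth has this order by (13). This proves the first claim.

Taking $a=\mathbf 1$ and using $\bar U-q=O_P(N^{-1/2})$ proves the second claim. Taking the supremum of (13) over unit vectors gives $\|\xi_t\|_2=O_P(\sqrt N)$. With (12), this proves the third claim and closes the induction.

Finally, apply (13) to coordinate vectors. A union bound on the Gaussian and sub-Gaussian tails gives $\max_i|Y_t^i|=O_P(\sqrt{\log N})$. ∎

### A.4 Proof of Theorem 3

**Step 1: Decoding.** In one block, index the units by pairs $(B,j)$, where $\emptyset\ne B\subseteq[r]$ and $0\le j<|B|$. There are $r2^{r-1}$ such pairs. For each pair, fix a family $\mathcal F_{B,j}$ of $2^j$ subsets of $B$ of odd size. For $P\subseteq[r]$, let
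$$S_P=\{(B,j):P\cap B\in\mathcal F_{B,j}\},$$
and let $C_P$ be its count. The set $S_\emptyset$ is empty, so $2^r-1$ audits suffice.

For nonempty $B'$, consider $\sum_{P\subseteq B'}(-1)^{|P|+1}C_P$. The coefficient of $U_{(B',j)}$ in this sum is $2^j$. The coefficient of $U_{(B,j)}$ is zero when $B'\not\subseteq B$, as one sees by toggling an element of $B'\setminus B$ in $P$. Working from larger sets to smaller ones, we recover each $\sum_j2^jU_{(B',j)}$, and hence every type.

Inequality (4) follows from $\lfloor y\rfloor\ge y/2$ for $y\ge1$. Since $\operatorname{Var}(Q)\le q(1-q)$,
$$V\ge\max\{nq(1-q),\,N\operatorname{Var}(Q)\}\ge\tfrac1{16}q(1-q)\,n_{\rm eff}.$$

**Step 2: The human path.** We have $\mathbb E\|a\|_2^2=V$. The sum $\sum_ia_i(U_i-q)$ has mean $V$ and variance at most $V$. Put $D_t=\nu_t^1-\nu_t^0$. Then
$$Y_t^i-\bar Y_t=(U_i-q)D_t+(Y_t^i-\nu_t^{U_i})+(\nu_t-\bar Y_t).$$
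Lemma 1 and $|\sum_ia_i|\le\sqrt N\|a\|_2$ give
$$\sum_ia_i(Y_t^i-\bar Y_t)=VD_t+O_P(\sqrt V).$$
Since $\nu_t^1=\nu_t+(1-q)D_t$ and $V\le N$, it follows that $\hat\nu_t^1-\nu_t^1=O_P(V^{-1/2})$.

**Step 3: The contrast.** By (2), under any treatment rates,
$$\nu_t^u=x(\pi_t,\nu_{t-1})^\top b^u,\qquad b^u=(\delta_u,\ \tau_u+\mu_u\alpha,\ \mu_u\beta,\ \mu_u\gamma)^\top.$$
The population path satisfies the same relation with $b=qb^1+(1-q)b^0$.

Let $\ell$ be the vector produced by Step III when the exact path $(\nu_t)$ replaces $(\bar Y_t)$. The regression then returns $b$, and the two counterfactual population paths are exact. Therefore $\ell^\top Xb^1=\mathrm{TTE}_H$, that is,
$$\sum_t\ell_t\nu_t^1=\mathrm{TTE}_H.$$
The map from the path to $\ell$ is rational. By Assumptions 2 and 3, it is bounded and Lipschitz on a neighborhood of the true path, with radius and constants depending only on $\Lambda$ and $T$. Lemma 1 gives $\hat\ell-\ell=O_P(N^{-1/2})$. Combining this with Steps 1 and 2 proves the theorem. ∎

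### A.5 Proof of Theorem 4

Apply Lemma 1 with $a=U$, and use Step 3 of Appendix A.4. This gives
$$
\frac1{qN}\sum_iU_i\psi_i=\mathrm{TTE}_H+O_P(N^{-1/2}),\qquad\|\psi\|_2=O_P(\sqrt N). \tag{14}
$$
Conditional means and variances below are taken over fresh sampling coins, with all other randomness fixed.

**Step 1: One audit.** Let $L=\max\{1,\max_i|\psi_i|\}$, which is $O_P(\sqrt{\log N})$ by Lemma 1. Include each unit independently with probability $(1+\psi_i/L)/2$, and let $C_1$ be the resulting count. Return
$$\frac{L(2C_1-qN)}{qN}.$$
The variable $2C_1$ has conditional mean $\sum_iU_i+L^{-1}\sum_iU_i\psi_i$ and conditional variance at most $N$. Also, $\sum_iU_i=qN+O_P(\sqrt N)$. By (14), the error is $O_P(L/\sqrt N)$.

**Step 2: Logarithmically many disjoint audits.** By (14), $\max_i|\psi_i|\le N$ with probability tending to one. Return 0 if this fails. Otherwise, let $j(i)$ be the least integer $j\ge0$ with $|\psi_i|\le2^j$. Independently for each $i$, with probability $|\psi_i|/2^{j(i)}$, place it in the group indexed by $j(i)$ and the sign of $\psi_i$.

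There are at most $2\lceil\log_2N\rceil+2$ groups, and they are disjoint. Let $C_{j,\pm}$ be their counts. The statistic $\sum_j2^j(C_{j,+}-C_{j,-})$ has conditional mean $\sum_iU_i\psi_i$. Its conditional variance is at most
$$\sum_i2^{j(i)}|\psi_i|\le N+2\|\psi\|_2^2=O_P(N).$$
Dividing the statistic by $qN$ and applying (14) gives error $O_P(N^{-1/2})$. ∎
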